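# ROBUST CONSENSUS WITHOUT LOOKAHEAD: OPTIMAL SEQUENCE-LEVEL RATES FOR MULTI-VIEW DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-view distillation pools a teacher's next-token predictions under several prompts, so that the student inherits shared behavior and avoids prompt-specific failures. We determine what such pooling can guarantee for entire responses. In our model, $K$ views follow reference models at average total variation $\varepsilon$ from an ideal model until they fail, and a failed view behaves arbitrarily. Any view may fail, but the failed fraction stays below a fixed level less than one half, except on responses of ideal probability $\delta$. We give an efficient token-by-token rule with error $\delta+O(\varepsilon)$, independent of response length, vocabulary size, and $K$. This rate is optimal even with unlimited lookahead. Memory is necessary: rules that see only the current predictions and the prefix likelihoods have minimax error $\Theta(\delta+\varepsilon\log(1/\varepsilon))$. The guarantee transfers to an on-policy student, and $\Theta(\log(1/\varepsilon))$ random views are necessary and sufficient for error $O(\varepsilon)$.

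## 1 INTRODUCTION

On-policy distillation supervises a student on the responses it generates (Agarwal et al., 2024). View-Decomposed On-Policy Distillation (VD-OPD; Anonymous, 2027) scores each response under two prompts and trains on the geometric consensus of the predictions. Its purpose is to keep the uncertainty that the views share while removing behavior caused by a particular wording.

That purpose concerns complete responses, but the analysis of VD-OPD concerns one fixed prefix. Its authors leave sequence-level accuracy outside their theory and ask how best to spend a budget of teacher queries. Robust aggregation of complete responses is possible by rejection sampling (Kalai et al., 2025). A distillation target is more constrained. It must be a next-token distribution, computed from the teacher's predictions along the one response that the student produced.

We ask whether this constraint costs accuracy. Up to a constant factor, it does not. Our rule, *ledger consensus*, records where disagreement between views is created and moves weight away from the views that create it. We measure error in total variation, which bounds the change in the probability of every behavior at once, including correctness under any verifier.

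We make three contributions:

- **Robust consensus at the optimal rate.** Ledger consensus has error $\delta+O(\varepsilon)$ for every failed fraction bounded away from one half (Theorem 2). It needs no labels, no lookahead, and no knowledge of $\varepsilon$ or $\delta$.
- **The exact price of forgetting.** Rules based on current predictions and prefix likelihoods lose a factor $\log(1/\varepsilon)$, and the token-level median attains this rate (Theorem 4).
- **Guarantees for distillation.** We bound the student's error on complete responses and determine how many random views are needed (Corollaries 5 and 6).

Table 1: **Minimax total variation error.** The tolerated fraction of failed views is fixed in $(0,1/2)$. The worst case includes response length and vocabulary.

| Information used at a prefix | Error |
|---|---|
| Current predictions, with or without prefix likelihoods | $\Theta(\delta+\varepsilon\log(1/\varepsilon))$ |
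| Predictions along the current prefix | $\Theta(\delta+\varepsilon)$ |
| Predictions at all prefixes | $\Theta(\delta+\varepsilon)$ |

## 2 RELATED WORK

**Distillation from several teachers.** VD-OPD characterizes when geometric pooling improves one next-token target. Di et al. (2026) show that forward and reverse KL lead to arithmetic and geometric aggregates of response distributions, and that the conditionals of the latter depend on future tokens. Narang et al. (2026) use consensus among teachers as a defense in distillation. We optimize over all token-level rules and allow arbitrary failures.

**Robust aggregation.** The closest work is Kalai et al. (2025), which extends Vyas et al. (2023). Its median construction and consensus sampler act on probabilities of complete responses. They give multiplicative risk bounds, and the sampler may abstain. Our bound is additive and our rule never abstains. Ghitu & Wicker (2026) certify generations obtained by token-level voting. Kane et al. (2024) study robust mean estimation with sequentially revealed coordinates, under Euclidean loss on a single stream. We know of no earlier token-level rule with a constant-factor total variation guarantee against a corrupted minority.

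**Techniques.** Our accounts are submartingales written on the prefix tree. Their increments and proportional splitting are discrete forms of local time and balayage (Revuz & Yor, 1999, Chapter VI). The cover in Section 4.2 adapts the counter update of Misra & Gries (1982). The weight update is related to share algorithms (Herbster & Warmuth, 1998) and their use with switching costs (Blum & Burch, 2000). The lower bound builds on the classical doubling martingale, which shows that martingale transforms (Burkholder, 1966) are unbounded on $L^1$.

## 3 PRELIMINARY STUDY

**Motivation.** Two natural targets are the geometric consensus and the token-level majority. We test both with a single corrupted view.

**Setup.** Let $0<\varepsilon\le1/64$ and $n=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$, so that $\varepsilon\le2^{-n}/8$. Responses are binary strings of length $n$. Write $v_t=1^t$, and let $o_t=1^t0$ be the exit from this path at depth $t$. For $b\in\{0,1\}^n$ and $b_0=0$, define a model $W^b$ by the prefix probabilities

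$$W^b(v_t)=2^{-t}+\varepsilon b_t,\qquad W^b(o_t)=2^{-t-1}+\varepsilon(b_t-b_{t+1}).\tag{1}$$

Tokens after an exit are uniform. Let $W^0$ and $W^1$ correspond to the two constant strings. Then $\mathrm{TV}(W^0,W^1)=\varepsilon$.

**Observation 1: One view can control the geometric consensus.** Suppose one view predicts $(\alpha,1-\alpha)$ and all others predict $(0.99,0.01)$. As $\alpha\to0$, the normalized geometric mean tends to $(0,1)$. Weighting the loss by the retained mass does not change its minimizer at that prefix.

**Observation 2: A majority at every token is not enough.** Let $W^{\rm alt}$ use the conditional of $W^1$ at even depths and that of $W^0$ at odd depths. Among the views $(W^0,W^1,W^{\rm alt})$, the third always agrees with another. Token-level majority therefore returns $W^{\rm alt}$.

Take an even $t$ with $2\le t\le n-2$, and put $s=2^t\varepsilon\le1$. The ratios $W^{\rm alt}/W^0$ at $o_{t+1}$ and $o_t$ differ by the factor $1+2s\ge(1+s/2)/(1-s/2)$. One of them thus differs from $1$ by at least $s/2$, which is an absolute error of at least $\varepsilon/8$. Summing over $t$ gives

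$$\mathrm{TV}(W^{\rm alt},W^0)\ge\frac{\varepsilon}{16}\Big\lfloor\frac{n-2}{2}\Big\rfloor.\tag{2}$$

The corrupted view exploits the same small disagreement at every scale. Section 4 prevents this reuse.

## 4 METHOD

**Overview.** Ledger consensus is a Bayesian mixture of the views whose prior weights change along the response. Changing a weight distorts the response distribution. The rule makes a change only when newly created disagreement pays for it.

### 4.1 Views, failures, and pooling rules

Fix a question, a finite vocabulary $\mathcal A$, and a length $T$, padding shorter responses. A prefix $u$ is *internal* if $|u|<T$. A model $P$ specifies a distribution $p(\cdot\mid u)$ at each internal prefix, and $P(u)$ is its probability of generating $u$. Total variation, $\mathrm{TV}=\frac12\|\cdot\|_1$, refers to complete responses.

The teacher views are models $P_1,\dots,P_K$. Fix an integer tolerance $0\le f<K/2$ and put

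$$\kappa=K-2f,\qquad\gamma=\kappa/K.$$

Let $P^\star$ be an ideal model and let $\tilde P_1,\dots,\tilde P_K$ be reference models. View $i$ *deviates* at $u$ if $p_i(\cdot\mid u)\ne\tilde p_i(\cdot\mid u)$. It *has failed* at $u$ if it deviates at $u$ or at an ancestor of $u$. Define

$$\varepsilon=\frac1K\sum_i\mathrm{TV}(\tilde P_i,P^\star),\qquad\delta=P^\star\{y:\text{more than }f\text{ views have failed at }y_{<T}\}.\tag{3}$$

A fixed corrupted minority is a special case, obtained by giving each corrupted view the reference $P^\star$. The definition also allows every view to fail, on different responses.

A *rule* maps the views to a model $R$, without seeing $P^\star$ or the references. It is *causal* if $r(\cdot\mid u)$ depends only on $u$ and the views' predictions at $u$ and its ancestors. It is *Markov* if it depends only on $u$ and $(P_i(u),p_i(\cdot\mid u))_{i\le K}$. Geometric pooling, token-level medians, and Bayesian mixtures are Markov rules.

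### 4.2 Disagreement accounts and their majority cover

For a function $F$ on prefixes and an internal prefix $u$, write

$$F^+(u)=\sum_{a\in\mathcal A}F(ua),\qquad\partial F(u)=F^+(u)-F(u).$$

Call $F$ an *account* if $F\ge0$, $F(\emptyset)=0$, and $\partial F\ge0$. By the triangle inequality,

$$D_{ij}(u)=|P_i(u)-P_j(u)|$$

is an account. Its increments sum over the tree to $2\,\mathrm{TV}(P_i,P_j)$. The increment $\partial D_{ij}(u)$ is twice the overlap that the two views lose at $u$. It plays the role of the lost consensus mass in VD-OPD.

Failed views can make these accounts large. We limit their effect by recording an increment only when many views support one of that size. Put $g=f+\lceil\kappa/4\rceil$. The *majority cover* of accounts $Z_1,\dots,Z_K$ is defined by $Y_j(\emptyset)=0$ and, at each internal $u$,

$$\begin{gathered}x_j=Z_j^+(u)-Y_j(u),\qquad\lambda=\text{the }g\text{-th largest of }x_1,\dots,x_K,\\Y_j(ua)=\big(Y_j(u)+\min\{x_j,\lambda\}\big)\frac{Z_j(ua)}{Z_j^+(u)}.\end{gathered}\tag{4}$$

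We use $0/0=0$. The *covered set* at $u$ is $\{j:x_j\le\lambda\}$.

For an ancestor-closed set $U$ of internal prefixes, let $\langle F\rangle_U=\sum_{u\in U}\partial F(u)$. We omit the subscript when $U$ contains all internal prefixes.

**Lemma 1 (Majority cover).** *Each $Y_j$ is an account with $Y_j\le Z_j$. Moreover:*

*(a) Fewer than $f+\kappa/4$ indices are uncovered at any $u$. A covered index satisfies $Y_j(ua)=Z_j(ua)$ for all $a$.*

*(b) Let $U_1,\dots,U_K$ be ancestor-closed, with each internal prefix belonging to at least $K-f$ of them. For every ancestor-closed $U$,*

$$\sum_j\langle Y_j\rangle_U\le\frac2\gamma\sum_j\langle Z_j\rangle_{U\cap U_j}.$$

The cover thus reproduces most accounts exactly. Its total size is controlled by the parts of the accounts that precede failure.

### 4.3 On-policy distillation of the consensus target

We apply the cover twice.

1. For each $i$, let $(Y_{ij})_j$ be the cover of $(D_{ij})_j$, and put $H_i=\frac2\kappa\sum_jY_{ij}$. This account measures how far view $i$ is from the majority.
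2. Let $(V_i)_i$ be the cover of $(H_i)_i$, with covered set $E(u)$, and put $B=\frac2K\sum_iV_i$. This account sets a common scale of disagreement.

Start with weights $w_i(\emptyset)=1/K$. At an internal prefix $u$, with all quantities evaluated at $u$, set

$$\theta_i=\frac{2\,\partial H_i}{2\,\partial H_i+H_i+B^+},\qquad m=\sum_iw_i\theta_i,\qquad w_i'=(1-\theta_i)w_i+m\,\frac{\mathbf 1[i\in E]}{|E|}.\tag{5}$$

View $i$ gives up a fraction $\theta_i$ of its weight, and the covered views share the released weight equally. Every child inherits $w(ua)=w'(u)$. The target is

$$\boxed{r(a\mid u)=\frac{\sum_iw_i'(u)\,P_i(u)\,p_i(a\mid u)}{\sum_iw_i'(u)\,P_i(u)}}\tag{6}$$

and is uniform if the denominator vanishes.

The rule is deterministic and causal. Along one response it stores $O(K^2)$ numbers and uses $O(K^2|\mathcal A|)$ arithmetic operations per token. Training scores the student's response once under each view and minimizes cross-entropy against Equation 6.

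### 4.4 Robustness of the response distribution

**Theorem 2 (Robust consensus without lookahead).** *For all $K$, $f<K/2$, $T$, $\mathcal A$, and all views, ledger consensus satisfies*

$$\mathrm{TV}(R,P^\star)\le\delta+\frac{2400}{\gamma^5}\,\varepsilon$$

*simultaneously for every ideal model and every choice of references.*

*Proof sketch.* The cover gives $|P_i-P_k|\le H_i+H_k$. The error is therefore controlled by the final value of $\sum_iw_iH_i$ and the cost of moving weight. Equation 5 bounds both by a multiple of $\sum_um(u)B^+(u)$. A fixed fraction of all moved weight lands on unfailed views of small weight. Such weight can leave an unfailed view only when that view's account grows, and Lemma 1 bounds the average growth by $O(\varepsilon)$. Appendix A.2 gives the full proof. □

No single view needs to be accurate. When $\varepsilon=\delta=0$, every view can be at distance $f/K$ from $P^\star$, while $R=P^\star$ exactly.

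## 5 OPTIMALITY AND CONSEQUENCES

We consider **RQ1**, whether lookahead improves the rate; **RQ2**, whether a simpler rule suffices; and **RQ3**, what follows for the student and the teacher budget. Worst-case errors are taken over instances whose parameters in Equation 3 are at most $\varepsilon$ and $\delta$.

### 5.1 RQ1: The value of lookahead

**Proposition 3 (Limit for all rules).** *Every rule, causal or not, has worst-case error at least $\max\{\delta/2,\ \min(\varepsilon/\gamma,1/2)\}$.*

> **Takeaway (RQ1).** At a fixed failure tolerance, access to every continuation improves on ledger consensus by at most a constant factor.

### 5.2 RQ2: The value of memory

The *token-level median* takes a median of $p_1(a\mid u),\dots,p_K(a\mid u)$ for each $a$ and normalizes, returning the uniform distribution if all medians vanish. Let $\delta'\le\delta$ be the $P^\star$-probability of meeting a prefix at which more than $f$ views deviate simultaneously.

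**Theorem 4 (Exact rate of Markov rules).**

*(a) Let $1\le f<K/2$, $0<\varepsilon\le1/64$, and $n=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Every Markov rule has worst-case error at least*

$$\frac{(n-1)\,\varepsilon}{128\,\lceil K/f\rceil}.$$

*This holds for binary responses of length $n$ and a fixed set of at most $f$ corrupted views.*

*(b) For a universal constant $C$, the token-level median satisfies*

$$\mathrm{TV}(R,P^\star)\le\delta'+C\gamma^{-1}\varepsilon\log(e/\varepsilon).$$

Theorem 2 cannot hold with $\delta'$ in place of $\delta$, for any rule. To see this, take the three views of Observation 2 and $f=1$. They have $\delta'=0$ with ideal model $W^0$ and references $(W^0,W^1,W^0)$. They also have $\delta'=0$ when the ideal model and all references equal $W^{\rm alt}$. By Equation 2, every rule errs by $\Omega(\varepsilon\log(1/\varepsilon))$ in one of the two cases.

> **Takeaway (RQ2).** Removing the logarithm requires a record of past disagreement. Prefix likelihoods do not contain that record.

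### 5.3 RQ3: The student and the teacher budget

**Corollary 5 (Student guarantee).** *Let a student $Q$ have on-policy loss $\mathcal L=\mathbb E_{y\sim Q}\sum_tD_{\rm KL}\big(r(\cdot\mid y_{<t})\,\|\,q(\cdot\mid y_{<t})\big)$ against Equation 6. For every set $G$ of responses,*

$$|Q(G)-P^\star(G)|\le\delta+2400\,\gamma^{-5}\varepsilon+\sqrt{7\mathcal L}.$$

**Corollary 6 (Number of views).** *Draw the pairs $(P_i,\tilde P_i)$ independently from a population with $\mathbb E\,\mathrm{TV}(\tilde P_i,P^\star)\le\varepsilon$. Suppose that, along each fixed response, a random view fails with probability at most $\eta<1/2$. With $f=\lfloor(1+2\eta)K/4\rfloor$, ledger consensus satisfies*

$$\mathbb E\,\mathrm{TV}(R,P^\star)\le e^{-(1-2\eta)^2K/8}+O\big((1-2\eta)^{-5}\varepsilon\big).$$

*Every rule has expected error at least $\eta^K/4$ on some such population.*

> **Takeaway (RQ3).** For fixed $\eta\in(0,1/2)$, error $O(\varepsilon)$ takes $\Theta(\log(1/\varepsilon))$ random views, whatever the response length.

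## 6 CONCLUSION

Consensus formed one token at a time can be as robust, up to a constant factor, as consensus over complete responses. Reaching this rate requires remembering how disagreement arose.

The result has three limitations. The constant is large and unoptimized, and the optimal dependence on $\gamma$ remains open between $\gamma^{-1}$ and $\gamma^{-5}$. The bound is informative only when unfailed views are close on complete responses, which we do not claim for the wrappers used in VD-OPD. Finally, errors shared by most views enter $\varepsilon$ or $\delta$ and are not removed.

## REFERENCES

R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

Anonymous. View-decomposed on-policy distillation for robust reasoning in large language models. Under review, *ICLR*, 2027.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

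D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 37, 1966.

B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8, 1970.

Q. Di, X. Li, K. Ji, C. Zhang, H. Zhao, and Q. Gu. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666, 2026.

M. Ghitu and M. Wicker. Towards poisoning robustness certification for natural language generation. arXiv:2602.09757, 2026.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

A. T. Kalai, Y. T. Kalai, and O. Zamir. Consensus sampling for safer generative AI. arXiv:2511.09493, 2025.

D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu. Online robust mean estimation. *SODA*, 2024.

D. Lépingle. Une inégalité de martingales. *Séminaire de Probabilités XII*, 1978.

J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

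A. Narang, A. Tajdini, C. Zhang, and J. Morgenstern. Defense via consensus: Mitigating subliminal learning through multi-teacher distillation. arXiv:2607.23394, 2026.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

N. Vyas, S. Kakade, and B. Barak. On provable copyright protection for generative models. *ICML*, 2023.

## A PROOFS

### A.1 The majority cover

If $F(\emptyset)=0$, telescoping shows that $\langle F\rangle_U$ is the sum of $F$ over those children of prefixes in $U$ that lie outside $U$. In particular, $\langle F\rangle=\sum_{y\in\mathcal A^T}F(y)$. Hence $\langle F\rangle_U$ is monotone in $F$ among functions vanishing at the root. For an account it is also monotone in $U$.

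*Proof of Lemma 1.* Suppose $0\le Y_j(u)\le Z_j(u)$. Since $Z_j(u)\le Z_j^+(u)$, we have $x_j\ge0$. Equation 4 gives $\partial Y_j(u)=\min\{x_j,\lambda\}\ge0$ and $Y_j^+(u)\le Z_j^+(u)$. Thus $0\le Y_j(ua)\le Z_j(ua)$, with equality on the right when $j$ is covered. At most $g-1<f+\kappa/4$ indices have $x_j>\lambda$. Induction proves the first assertion and (a).

For (b), fix $u$. At least $g$ of the increments $\partial Y_j(u)$ equal $\lambda$, and none exceeds it. The at most $f$ indices with $u\notin U_j$ therefore contribute at most a fraction $f/g$ of the sum. Since $g/(g-f)\le1+4f/\kappa\le2/\gamma$,

$$\sum_j\partial Y_j(u)\le\frac2\gamma\sum_{j:\,u\in U_j}\partial Y_j(u).$$

Sum over $u\in U$ and use $\langle Y_j\rangle_{U\cap U_j}\le\langle Z_j\rangle_{U\cap U_j}$. □

### A.2 The main guarantee

*Proof of Theorem 2.*

**Step 1: reduction to at most $f$ failures.** At every prefix where more than $f$ views have failed, replace each view's prediction by that of its reference. In the modified instance, at most $f$ views have failed at any prefix. Let $R'$ be its consensus. By causality, $R(y)=R'(y)$ outside the event defining $\delta$. Hence

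$$\mathrm{TV}(R,P^\star)=\sum_y\max\{P^\star(y)-R(y),0\}\le\delta+\mathrm{TV}(R',P^\star).$$

We may therefore assume that the set $S(u)$ of unfailed views always has at least $K-f$ elements. The sets $U_i=\{u:i\in S(u)\}$ then satisfy the hypothesis of Lemma 1(b).

**Step 2: the size of the accounts.** On $U_i\cap U_j$ and its children, $D_{ij}$ equals the account $|\tilde P_i-\tilde P_j|$. Thus

$$\sum_{i,j}\langle D_{ij}\rangle_{U_i\cap U_j}\le\sum_{i,j}\|\tilde P_i-\tilde P_j\|_1\le4K^2\varepsilon.$$

Apply Lemma 1(b) to the first cover with $U=U_i$, and to the second cover on the whole tree. This gives

$$h:=\frac1\kappa\sum_i\langle H_i\rangle_{U_i}\le\frac{16\varepsilon}{\gamma^3},\qquad\langle B\rangle\le\frac2K\cdot\frac2\gamma\cdot\kappa h=4h.\tag{7}$$

**Step 3: pointwise bounds.** Fix a prefix and two views $i,k$. By Lemma 1(a), at least $K-2(f+\kappa/4)=\kappa/2$ indices $j$ satisfy both $Y_{ij}=D_{ij}$ and $Y_{kj}=D_{kj}$ there. At the root, all indices do. Summing $D_{ik}\le D_{ij}+D_{kj}$ over these $j$ gives

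$$|P_i-P_k|\le H_i+H_k.\tag{8}$$

At a complete response $y$, at least $3\kappa/4$ indices $j\in S(y_{<T})$ satisfy $Y_{ij}(y)=D_{ij}(y)$. These indices have $P_j(y)=\tilde P_j(y)$. The same argument gives

$$|P_i(y)-P^\star(y)|\le H_i(y)+\frac2\kappa\sum_j|\tilde P_j(y)-P^\star(y)|.\tag{9}$$

For the second cover, Lemma 1(a) gives $|E|\ge f+3\kappa/4$ and $V_j^+=H_j^+$ for $j\in E$. Therefore, at every internal prefix,

$$|E|\ge\frac K2,\qquad|E\cap S|\ge\frac{3\kappa}4,\qquad\frac1{|E|}\sum_{j\in E}H_j\le\frac1{|E|}\sum_{j\in E}H_j^+\le B^+.\tag{10}$$

**Step 4: the error in terms of weight movement.** Equation 5 keeps $w$ a probability vector. It also gives the identity

$$c_i:=\theta_i(H_i+B^+)=2(1-\theta_i)\,\partial H_i.\tag{11}$$

Put $F=\sum_iw_iP_i$, $A=\sum_iw_iH_i$, and $c=\sum_iw_ic_i$. Let $X=\sum_uc(u)$, summed over internal prefixes. By Equations 8 and 10,

$$|\partial F|=\Big|\sum_i(w_i'-w_i)P_i\Big|=\Big|\sum_i\frac{w_i\theta_i}{|E|}\sum_{j\in E}(P_j-P_i)\Big|\le c.$$

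Equation 6 says that $F(ua)=F^+(u)\,r(a\mid u)$. Consequently,

$$\sum_a|R(ua)-F(ua)|=|R(u)-F^+(u)|\le|R(u)-F(u)|+c(u).$$

Since $R(\emptyset)=F(\emptyset)=1$, summing over the tree gives $\sum_y|R(y)-F(y)|\le X$. Averaging Equation 9 with weights $w_i(y)$ and summing over $y$ gives $\sum_y|F(y)-P^\star(y)|\le\langle A\rangle+4\varepsilon/\gamma$. Thus

$$2\,\mathrm{TV}(R,P^\star)\le X+\langle A\rangle+4\varepsilon/\gamma.\tag{12}$$

**Step 5: reduction to the common account.** Let $M=\sum_um(u)B^+(u)$. By Equations 5, 10, and 11,

$$\begin{aligned}\partial A&=\sum_iw_i\big[(1-\theta_i)\,\partial H_i-\theta_iH_i\big]+\frac m{|E|}\sum_{j\in E}H_j^+\\&\le\sum_iw_i\Big[\frac{c_i}2-c_i+\theta_iB^+\Big]+mB^+=-\frac c2+2mB^+.\end{aligned}$$

Summing gives $\langle A\rangle+X/2\le2M$. Since $\langle A\rangle\ge0$,

$$X+\langle A\rangle\le4M.\tag{13}$$

**Step 6: unfailed views pay for all movement.** Put $\omega=6/\kappa$, $\ell_i=\min\{w_i,\omega\}$, and $\ell_i'=\min\{w_i',\omega\}$. We follow these capped weights through the two parts of Equation 5.

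Multiplying $w_i$ by $1-\theta_i$ lowers its capped weight by at most $\omega\theta_i$. After this reduction, at most $\kappa/4$ views have weight above $4/\kappa$. By Equation 10, at least $\kappa/2$ views in $E\cap S$ have weight at most $4/\kappa$.

Each of these views then receives $m/|E|$, which lies between $m/K$ and $2/\kappa$. Its weight stays at most $\omega$, so the whole amount counts toward its capped weight. No capped weight decreases in this second part. Hence

$$\sum_{i\in S}(\ell_i'-\ell_i)\ge\frac{\gamma m}2-\omega\sum_{i\in S}\theta_i.$$

Let $G_i=\ell_iB$. Since $B\le B^+$, we have $\partial G_i=\ell_i'B^+-\ell_iB\ge(\ell_i'-\ell_i)B^+$. Equation 11 gives $\theta_iB^+\le2\,\partial H_i$. Therefore

$$\frac\gamma2\,m(u)B^+(u)\le\sum_{i\in S(u)}\big[\partial G_i(u)+2\omega\,\partial H_i(u)\big].$$

Sum over $u$. Because $G_i(\emptyset)=0$ and $G_i\le\omega B$, we have $\langle G_i\rangle_{U_i}\le\omega\langle B\rangle$. Equation 7 then yields

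$$\frac\gamma2M\le K\omega\langle B\rangle+2\omega\kappa h\le\frac{24h}\gamma+12h\le\frac{36h}\gamma.$$

Thus $M\le72h/\gamma^2\le1152\,\varepsilon/\gamma^5$. Equations 12 and 13 give

$$\mathrm{TV}(R,P^\star)\le2M+2\varepsilon/\gamma\le2306\,\varepsilon/\gamma^5.\qquad\square$$

### A.3 The limit for all rules

*Proof of Proposition 3.* Let $d=\min(\varepsilon/\gamma,1/2)$ and consider one binary token. Take $f$ views with mean $\frac12-d$, $\kappa$ views with mean $\frac12$, and $f$ views with mean $\frac12+d$. Either extreme distribution can be $P^\star$: the middle views are their own references, and all others have reference $P^\star$. At most $f$ views fail, and the average reference error is $\gamma d\le\varepsilon$. The two ideal models are $2d$ apart, so the error is at least $d$ for one of them.

For the other bound, let the first token be $1$ with probability $\delta$. After that token, all views emit a fair bit, while $P^\star$ emits a fixed bit. Elsewhere all models agree, and all references equal $P^\star$. The two choices of the fixed bit give ideal models at distance $\delta$. □

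### A.4 The lower bound for Markov rules

*Proof of Theorem 4(a).* Use the models of Equation 1, and let $\mathcal E$ be the rule's worst-case error. If $\mathcal E>2^{-n}/8$, the claim follows from $2^{-n}\ge2^n\varepsilon$. Assume $\mathcal E\le2^{-n}/8$.

**Step 1: families of instances.** Partition the views into $L=\lceil K/f\rceil\ge3$ blocks of size at most $f$. Each family below is indexed by $b\in\{0,1\}^n$.

- In family $k\in\{1,\dots,L\}$, blocks before $k$ use $W^1$ and blocks after $k$ use $W^0$. Block $k$ is corrupted and uses $W^b$. The ideal model is $W^0$.
- In family $0$, all views and the ideal model equal $W^b$.

All these instances have $\delta=0$ and reference error at most $\varepsilon$. In each, $e_s(b)=|R(o_s)-P^\star(o_s)|$ depends only on $b_{\le s+1}$, and $\sum_se_s(b)\le2\mathcal E$.

**Step 2: two continuations of one history.** Fix $1\le t\le n-1$. Let $\rho_t(k)$ be the rule's exit probability at $v_t$ when the first $k$ blocks show the likelihood and prediction of $W^1$, and the others show those of $W^0$. This is well defined because the rule is Markov.

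Fix a family $k$ and a history $b_{<t}$. Compare the continuations $b_t=b_{t+1}=\beta$ for $\beta=0,1$. Let $a_\beta$ be the resulting value of $R(v_t)$, and let $\Sigma_{t,k}$ be the sum of $e_{t-1}+e_t$ over both continuations. Since $\mathcal E,\varepsilon\le2^{-t}/8$,

$$\tfrac34\,2^{-t}\le a_\beta\le\tfrac54\,2^{-t}.$$

The two continuations share $R(v_{t-1})$, and $R(v_t)=R(v_{t-1})-R(o_{t-1})$. They also share $P^\star(o_t)=2^{-t-1}$.

For $k\ge1$, they share $P^\star(o_{t-1})$ as well. Thus

$$|a_1-a_0|+|a_1\rho_t(k)-a_0\rho_t(k-1)|\le\Sigma_{t,k},$$

which implies

$$2^{-t}|\rho_t(k)-\rho_t(k-1)|\le\tfrac43\,\Sigma_{t,k}.\tag{14}$$

For $k=0$, the value $P^\star(o_{t-1})$ is smaller by $\varepsilon$ when $\beta=1$. Thus

$$|a_1-a_0-\varepsilon|+|a_1\rho_t(L)-a_0\rho_t(0)|\le\Sigma_{t,0}.$$

Here $\rho_t(L)\ge(2^{-t-1}-\mathcal E)/a_1\ge1/4$. It follows that

$$\frac\varepsilon4\le\varepsilon\rho_t(L)\le\Sigma_{t,0}+\tfrac54\,2^{-t}|\rho_t(L)-\rho_t(0)|.\tag{15}$$

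**Step 3: summation.** The values $\rho_t(k)$ do not depend on the history. We may therefore replace each $\Sigma_{t,k}$ in Equations 14 and 15 by its average $\bar\Sigma_{t,k}$ over uniform histories. The triangle inequality gives

$$\frac\varepsilon4\le\bar\Sigma_{t,0}+\frac53\sum_{k=1}^L\bar\Sigma_{t,k}.$$

Under uniform $b$, each of the two continuations has probability $1/4$. Hence $\sum_t\bar\Sigma_{t,k}\le4\,\mathbb E_b\sum_t(e_{t-1}+e_t)\le16\mathcal E$. Summing over $t$ gives $(n-1)\varepsilon/4\le16\mathcal E(1+5L/3)\le32L\mathcal E$. □

### A.5 The token-level median

For a sequence $x$, write $\|x\|_2=(\sum_tx_t^2)^{1/2}$. The symbol $\lesssim$ hides universal constants. We use two published inequalities.

- Davis (1970): for a martingale $N$, the quantities $\mathbb E\max_t|N_t-N_0|$ and $\mathbb E\|\Delta N\|_2$ agree up to universal constants.
- Lépingle (1978): for an adapted integrable sequence $\xi$, $\mathbb E\|(\mathbb E_{t-1}\xi_t)_t\|_2\lesssim\mathbb E\|\xi\|_2$.

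*Proof of Theorem 4(b).* Both sides are continuous in $P^\star$, so assume that it has full support. Draw $y\sim P^\star$. Put $\varepsilon_j=\mathrm{TV}(\tilde P_j,P^\star)$ and $\psi(x)=x\log(e/x)$.

**Step 1: the reference likelihoods.** The ratio $\Lambda_t^j=\tilde P_j(y_{\le t})/P^\star(y_{\le t})$ is a martingale. Let $\tau_j$ be the first time that $|\Lambda_t^j-1|>1/2$, and let $\bar\Lambda^j$ be the martingale stopped at $\tau_j$. Doob's inequality gives $\Pr(\max_t|\Lambda^j_t-1|>s)\le2\varepsilon_j/s$. Hence $\Pr(\tau_j\le T)\le4\varepsilon_j$, and Davis's inequality gives

$$\mathbb E\|\Delta\bar\Lambda^j\|_2\lesssim\int_0^{1/2}\min\{1,2\varepsilon_j/s\}\,ds+\mathbb E|\bar\Lambda_T^j-1|\lesssim\psi(\varepsilon_j).$$

**Step 2: the unnormalized median.** Call time $t$ *regular* if at most $f$ views deviate at $y_{<t}$ and fewer than $\kappa/4$ indices have $\tau_j<t$. Regularity is determined by $y_{<t}$. By Markov's inequality, all times are regular except with probability at most $\delta'+16\varepsilon/\gamma$.

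Let $\mu_t(a)$ be the unnormalized median. Put $\xi_t=\mu_t(y_t)/p^\star(y_t\mid y_{<t})-1$ at regular times and $\xi_t=0$ otherwise. At a regular time, at least $K/2$ views have relative error at least $|\xi_t|$ on the token $y_t$. At least $K/2-f-\kappa/4=\kappa/4$ of these views do not deviate and have $\tau_j\ge t$. For each of them, the relative error is $|\Delta\bar\Lambda_t^j|/\Lambda_{t-1}^j\le2|\Delta\bar\Lambda_t^j|$.

Therefore $|\xi_t|\le\frac8\kappa\sum_j|\Delta\bar\Lambda_t^j|$. Minkowski's inequality and concavity of $\psi$ give $\mathbb E\|\xi\|_2\lesssim\psi(\varepsilon)/\gamma$.

**Step 3: normalization.** Let $z_t=\mathbb E_{t-1}\xi_t$. At a regular time, the normalizing constant is $1+z_t$. Lépingle's inequality gives $\mathbb E\|z\|_2\lesssim\psi(\varepsilon)/\gamma$.

Define $N_0=1$. Set $N_t=N_{t-1}(1+\xi_t)/(1+z_t)$ if $|z_t|\le1/2$ and $N_{t-1}\le2$, and set $N_t=N_{t-1}$ otherwise. Then $N$ is a nonnegative martingale with $|\Delta N_t|\le4(|\xi_t|+|z_t|)$. Davis's inequality gives $\mathbb E\max_t|N_t-1|\lesssim\psi(\varepsilon)/\gamma$.

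We have $N_T=R(y)/P^\star(y)$ unless some time is irregular, some $|z_t|$ exceeds $1/2$, or some $N_t$ exceeds $2$. These events have total probability at most $\delta'+O(\psi(\varepsilon)/\gamma)$. Finally, $\mathrm{TV}(R,P^\star)=\mathbb E\max\{1-R(y)/P^\star(y),0\}$ is at most that probability plus $\mathbb E|N_T-1|$. □

### A.6 The student and the teacher budget

*Proof of Corollary 5.* Write $D_{\rm H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Lemma H.28 of Rohatgi et al. (2025), credited there to Foster et al., states that

$$D_{\rm H}^2(Q,R)\le7\,\mathbb E_{y\sim Q}\sum_tD_{\rm H}^2\big(q(\cdot\mid y_{<t}),r(\cdot\mid y_{<t})\big).$$

Since $\mathrm{TV}^2\le D_{\rm H}^2\le D_{\rm KL}$, we obtain $\mathrm{TV}(Q,R)\le\sqrt{7\mathcal L}$. Apply Theorem 2 and the triangle inequality. □

*Proof of Corollary 6.* The choice of $f$ gives $\gamma\ge(1-2\eta)/2$. Along a fixed response, more than $f$ failures require the failed fraction to exceed $\eta+(1-2\eta)/4$. Hoeffding's inequality gives $\mathbb E\delta\le e^{-(1-2\eta)^2K/8}$. Taking expectations in Theorem 2 proves the upper bound.

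For the lower bound, take models $P,P'$ at distance $1/2$. In the first population, the ideal model and all references equal $P$, and a view equals $P'$ with probability $\eta$ and $P$ otherwise. In the second population, exchange $P$ and $P'$. The event that all $K$ views equal $P'$ has probability at least $\eta^K$ in both. On this event, the rule's output is at distance at least $1/4$ from one of the two ideal models. □
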